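\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,enumitem,pifont}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Siso}{\mathcal{S}_{\mathrm{iso}}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{\textbf{Identifying Individual Dynamics from\\ Snapshots with a Single Identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasting an individual from one observation requires that population
snapshots determine the individual's dynamics. Lagemann, Lagemann, Brunton and
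Mukherjee give two such guarantees for their CADENCE model: each subgroup's
parameter is identifiable, and so is the whole system, up to a change of latent
coordinates that preserves the Gaussian. We obtain both from one identity, which
computes a conditional law in two ways in the coordinates of a single model. The
argument takes a paragraph. It keeps their flow observability hypothesis, but
needs neither a finite-dimensional family, nor distinct parameters for distinct
subgroups, nor an interval of sampling times. The original theorems are stated
informally, so we make explicit the two conventions under which their proof
compares models, and show by example that neither can be omitted.
\end{abstract}

\section{Introduction}

In many studies each patient, cell or machine is measured only once. Such data
describe how a population moves, while the quantity of interest is the path of
one member. The two need not determine each other: a rotating Gaussian cloud and
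a motionless one produce identical snapshots.

Lagemann et al.~\cite{cadence} address this problem by grouping units according
to a static context, encoding observations bijectively, and assuming that the
marginals of a group distinguish the candidate vector fields. Their Theorem~1
identifies the parameter of each group. Their Theorem~2 identifies the composite
system modulo Gaussian-preserving diffeomorphisms. They first reduce the latent
symmetry group, then prove Theorem~1 in four steps, and then pass to equivalence
classes of models in four more.

\medskip\noindent
\textbf{The core idea.} Two encoders $F$ and $\tilde F$ admit only one change of
coordinates, $\varphi=\tilde F\circ F^{-1}$. We therefore ask both models for the
conditional law of the \emph{same} random variable $F(X)$ and equate the answers.
The resulting identity gives the composition theorem directly, and the parameter
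theorem is its special case $\varphi=\id$. Our contributions are as follows.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{One proof of both theorems.} The proof
(Appendix~\ref{app:main}) has no intermediate lemma and uses fewer hypotheses
(Table~\ref{tab:compare}). Its only tools are conditional distributions and
dominated convergence.
\item \textbf{Routing from data.} Since groups may share a parameter, each
context can be treated as its own group. When the model holds context by context,
this recovers the grouping, which the original proof takes as given
(Corollary~\ref{cor:routing}).
\item \textbf{Scope of the statements.} Two examples show that the informal
statements become false if the competing model may choose its baseline or its
Gaussian latent coordinates without restriction (Proposition~\ref{prop:sharp}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
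\toprule
Invoked in the proof & Lagemann et al.~\cite{cadence} & This paper\\
\midrule
Flow observability & \cmark & \cmark\\
Finite-dimensional family of fields & \cmark & \xmark\\
Distinct groups have distinct parameters & \cmark & \xmark\\
Enrollment times span an interval & \cmark & \xmark\\
Baseline law fixed in advance & \cmark & only if $t_0\notin\T_\lambda$\\
Separate argument on equivalence classes & \cmark & \xmark\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Here $t_0$ is the baseline time and
$\T_\lambda$ is the support of the enrollment times in group $\lambda$.}
\label{tab:compare}
\end{table}

\section{Problem Formulation}

\textbf{Data.} A unit is a random triple $(X,C,T)$ with law $P$. The observation
$X$ lies in a $q$-dimensional submanifold $\mathcal X\subseteq\R^p$, the context
$C$ in a Borel set $\mathcal C\subseteq\R^r$, and the enrollment time $T$ in a
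closed interval $I$ containing the baseline time $t_0$.

\medskip\noindent
\textbf{Latent dynamics.} Let $\Hc=\{h^u:u\in\Theta\}$ be a family of
time-dependent vector fields on $\R^q$. The set $\Theta$ is arbitrary, and $u$
stands for everything unknown about the field. Each equation $\dot z=h^u(z,t)$
has unique solutions on all of $I$. Its flow from $t_0$ to $t$ is a homeomorphism
$\Phi^u_t$, so $\Phi^u_{t_0}=\id$ and $t\mapsto\Phi^u_t(z)$ is continuous. We
write $f_\#\mu$ for the image of a measure $\mu$ under a map $f$.

\medskip\noindent
\textbf{Encoders.} An encoder is a diffeomorphism $F:\mathcal X\to\R^q$. It is
\emph{Gaussianizing} if $F(X)$ has law $\gamma=\mathcal N(0,\mathbf I)$. As in
\cite[Theorem~2 and App.~A.2]{cadence}, $\Siso$ is the group of diffeomorphisms
of $\R^q$ that preserve $\gamma$. An encoder is an \emph{exact probability flow
encoder} if it is the terminal map of the uniquely solvable equation
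\begin{equation}\label{eq:pf}
  \dot x=b(x,s)-\tfrac12\,\varsigma(s)^2\,\nabla\log p_s(x),
\end{equation}
where $p_s$ is the density at time $s$ of a prescribed diffusion with
coefficients $b,\varsigma$, started from the law of $X$~\cite{song}. This is the
population version of the CADENCE encoder.

Encoders and fields may also depend directly on the context. We suppress that
argument here and restore it in Appendix~\ref{app:context}.

\section{Structural Assumptions and Comparison of Models}

The following assumptions are those of~\cite{cadence}, with its parametric
restriction omitted.

\begin{assumption}[Observable foliation, DFA and COA]\label{asm:leaf}
A measurable map $g:\mathcal C\to\Lambda$ assigns each unit to a leaf $L=g(C)$.
All units in leaf $\lambda$ are driven by one parameter
$\theta(\lambda)\in\Theta$.
\end{assumption}

A \emph{model} is a tuple $M=(F,\Hc,g,\theta,\rho)$, where $\rho^\lambda$ is the
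latent law of leaf $\lambda$ at time $t_0$. It \emph{fits} $P$ if
\begin{equation}\label{eq:fit}
  \Law\bigl(F(X)\mid L=\lambda,\ T=t\bigr)
  =\bigl(\Phi^{\theta(\lambda)}_t\bigr)_\#\rho^\lambda
  \qquad\text{for almost every }(\lambda,t).
\end{equation}
This is the sampling relation of \cite[App.~A.4, Step~3]{cadence}. Null sets
always refer to $P$. If there are countably many leaves, each of positive
probability, then ``almost every leaf'' means every leaf. Let $\nu_\lambda$ be the
law of $T$ given $L=\lambda$, and let $\T_\lambda$ be its support.

\begin{assumption}[Flow observability, FOA]\label{asm:foa}
On every leaf, if $(\Phi^u_t)_\#\rho^\lambda=(\Phi^{v}_t)_\#\rho^\lambda$ for all
$t\in\T_\lambda$, then $u=v$.
\end{assumption}

The last assumption serves only the error bound, and we need only its
approximation clause.

\begin{assumption}[Approximation clause of MRA]\label{asm:mra}
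Each true leaf parameter $w(\lambda)\in\R^d$ is within $\epsilon$ of a convex
combination $\hat w(\lambda)=\bW\alpha(\lambda)$ of the columns of a matrix
$\bW\in\R^{d\times K}$.
\end{assumption}

\noindent
\textbf{Competing models.} Let
$\tilde M=(\tilde F,\tilde\Hc,\tilde g,\tilde\theta,\tilde\rho)$ be a second
model. Write $\tilde\Phi^\lambda_t$ for its flow on leaf $\lambda$, and put
$\varphi=\tilde F\circ F^{-1}$. The partition into leaves is taken as known in
\cite[App.~A.4, Step~2]{cadence}, so $\tilde g$ differs from $g$ by a permutation
of labels. We undo that permutation and assume $\tilde g=g$. Two further
conventions are implicit in the original proof.
\begin{itemize}[leftmargin=2.4em,itemsep=3pt]
\item[(B)] \emph{Baseline.} For almost every $\lambda$, either
$\tilde\rho^\lambda=\varphi_\#\rho^\lambda$ or $t_0\in\T_\lambda$.
\item[(H)] \emph{Family.} For almost every $\lambda$, there is some
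$u(\lambda)\in\Theta$ such that
$\varphi^{-1}\circ\tilde\Phi^\lambda_t\circ\varphi=\Phi^{u(\lambda)}_t$ for all
$t\in I$.
\end{itemize}
The first alternative in (B) is used in \cite[App.~A.4, Step~3]{cadence}, where
the baseline stays fixed as the parameter varies. The second alternative is an
extension that allows an unknown baseline. Condition (H) says that the competitor,
written in the coordinates of $M$, is one of the candidates in $\Hc$. It is our
reading of \cite[App.~A.6, Step~2]{cadence}, where parameters always refer to the
original coordinates. It holds automatically when the models share their encoder
and family.

\section{Theoretical Analysis}

In both theorems, $M$ and $\tilde M$ fit the same law $P$, their labels are
matched as above, $M$ satisfies FOA, and (B) holds. All proofs are in
Appendix~\ref{app:proofs}.

\begin{theorem}[Parameter identifiability]\label{thm:param}
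If the two models share their encoder and family, then
$\tilde\theta(\lambda)=\theta(\lambda)$ for almost every $\lambda$. Under
Assumption~\ref{asm:mra}, the following therefore hold up to leaf labels.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If the mixture drives the dynamics, $\theta=\hat w$, then
$\hat w(\lambda)=\bW\alpha(\lambda)$ is identifiable and lies within $\epsilon$
of $w(\lambda)$.
\item If the true parameter drives the dynamics, $\theta=w$, then $w(\lambda)$ is
identifiable. Given $\bW$, so is the convex combination of its columns nearest to
$w(\lambda)$, and its error is at most $\epsilon$.
\end{enumerate}
\end{theorem}

\noindent
Case (a) is the one treated in the proof in~\cite{cadence}. Case (b) corresponds
to the generative equation of that paper.

\medskip\noindent
\emph{Key mechanism.} Each model describes the conditional law of $F(X)$ by a
continuous curve of measures. The curves agree at almost every enrollment time,
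hence on all of $\T_\lambda$, which is the premise of FOA.

\begin{theorem}[Composition identifiability]\label{thm:comp}
Suppose that either
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item the models use the same family and exact probability flow encoders for the
same diffusion, or
\item the encoders are Gaussianizing and \textup{(H)} holds.
\end{enumerate}
Then $\varphi\in\Siso$, and for almost every $\lambda$ and all $t\in I$,
\begin{equation}\label{eq:conj}
  \tilde F=\varphi\circ F,\qquad
  \tilde\Phi^\lambda_t=\varphi\circ\Phi^{\theta(\lambda)}_t\circ\varphi^{-1},
  \qquad \tilde\rho^\lambda=\varphi_\#\rho^\lambda .
\end{equation}
In case \textup{(i)}, moreover, $\varphi=\id$.
\end{theorem}

\noindent
\emph{Implication.} Differentiating \eqref{eq:conj} in $t$ shows that $\varphi$
conjugates the vector fields on each leaf, so the models coincide modulo $\Siso$.
A unit seen at $x$ at time $s$ has the forecast
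$F^{-1}\circ\Phi^{\theta(\lambda)}_t\circ(\Phi^{\theta(\lambda)}_s)^{-1}\circ F(x)$
at time $t$, and by \eqref{eq:conj} the second model gives the same value.

\medskip
Theorem~\ref{thm:param} also applies to the partition of $\mathcal C$ into single
points. This removes the need to know the leaves.

\begin{corollary}[Routing identifiability]\label{cor:routing}
Let $M$ and $\tilde M$ share their encoder and family, with no relation assumed
between $g$ and $\tilde g$, and let $M$ satisfy FOA. Suppose that each model
satisfies \eqref{eq:fit} conditionally on $C=c$, with $\lambda$ its own label
for $c$. Suppose also that, for almost every $c$, the law of $T$ given $C=c$ has
support $\T_{g(c)}\ni t_0$. Then $\tilde\theta\circ\tilde g=\theta\circ g$ almost
everywhere. If $\theta$ and $\tilde\theta$ are injective, then $g$ and $\tilde g$
agree almost everywhere up to relabeling.
\end{corollary}

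Finally, the two conventions cannot be deduced from the other hypotheses.

\begin{proposition}[Neither convention can be omitted]\label{prop:sharp}
In each case below there are two one-leaf models that fit the same law, use the
same one-parameter family, have Gaussianizing encoders, and satisfy all five
assumptions of~\cite{cadence}. Their baselines have smooth positive densities,
and the enrollment time is uniform on an interval.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The encoders coincide, so \textup{(H)} holds, but the parameters differ.
\item Both alternatives in \textup{(B)} hold, but the forecasts differ and no
diffeomorphism conjugates the two vector fields.
\end{enumerate}
\end{proposition}

\section{Related Work}

The argument draws on two lines of work, one on ambiguity of latent coordinates
and one on ambiguity of dynamics given marginals.

\medskip\noindent
\textbf{The CADENCE Theorems.} The closest work is~\cite{cadence}, and we know of
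no other proof of its theorems. The model, the two conclusions, and the use of FOA
on the marginals of a leaf are due to its authors. So is the one-line check that
$\varphi$ preserves $\gamma$, which we repeat. What changes here is the order of
the argument: comparing arbitrary encoders from the start lets one calculation
replace both proofs.

\medskip\noindent
\textbf{Latent Coordinates.} Measure-preserving maps are a classical obstruction
in nonlinear independent component analysis~\cite{hp}. Composing one model with
the inverse of another is standard in that literature, and Xi and
Bloem-Reddy~\cite{xi} develop it into a general description of latent
indeterminacy. Song et al.~\cite{song} observed that the data law determines an
exact probability flow encoder, which is the fact behind
Theorem~\ref{thm:comp}(i). Sun and Zhang~\cite{sun} identify latent flows from
snapshots up to similarity under different hypotheses, including an isometric
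decoder and minimal kinetic energy.

\medskip\noindent
\textbf{Dynamics from Marginals.} Weinreb et al.~\cite{weinreb} pointed out that
snapshots can conceal rotation, and Guan et al.~\cite{guan} characterize this
obstruction for linear stochastic equations. Proposition~\ref{prop:sharp}(b)
adapts their mechanism to a family satisfying FOA. Nguyen and
Malysheva~\cite{nguyen} study when changing marginals reveal an autonomous drift.
Yu and Li~\cite{yu} prove identifiability of smooth, uniformly elliptic
autonomous diffusions for generic initial densities. These works ask when an
injectivity property like FOA holds, whereas the theorems considered here assume
it.

\section{Discussion and Limitations}

Both guarantees reduce to equating two expressions for one conditional law. The
original proof of Theorem~\ref{thm:param} is already short, and for that theorem
alone the gain is modest: three hypotheses disappear, and the passage from almost
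every time to every time is supplied. The larger saving is that
Theorem~\ref{thm:comp} comes from the same calculation.

\paragraph{Limitations.} The appeal to FOA cannot be avoided. If
$u\ne\theta(\lambda)$ produces the same marginals on a leaf of positive
probability, then replacing $\theta(\lambda)$ by $u$ preserves \eqref{eq:fit}, and
identifiability fails. Likewise, \eqref{eq:conj} implies both (B) and (H), so
these conditions exclude no pair of models for which the conclusion is true. We do
not prove the reading of \cite[Theorem~2]{cadence} that allows arbitrary
Gaussianizing encoders without (H), because Proposition~\ref{prop:sharp}(b)
refutes it. All results concern the population law. They do not address finite
samples or the separate recovery of $\bW$ and $\alpha$.

\paragraph{Future Directions.} A trained score network gives only an approximate
probability flow encoder, for which (H) need not hold exactly. A stable version of
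Theorem~\ref{thm:comp} would bound the resulting forecast error.

\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}

We use the following textbook fact \cite[Theorems~6.3 and~6.4]{kallenberg}. A
random vector $\xi$ has a conditional law given any random element $\eta$. This
conditional law is unique outside a $\Law(\eta)$-null set, and integrating it
against $\Law(\eta)$ gives the joint law of $(\eta,\xi)$.

\subsection{Proof of Theorems~\ref{thm:param} and~\ref{thm:comp} (Parameter and
Composition Identifiability)}\label{app:main}

\textbf{The identity.} Assume (H), and put
$\sigma^\lambda=(\varphi^{-1})_\#\tilde\rho^\lambda$. Since
$F=\varphi^{-1}\circ\tilde F$, applying \eqref{eq:fit} to each model gives, for
almost every $\lambda$ and $\nu_\lambda$-almost every $t$,
\[
  \bigl(\Phi^{\theta(\lambda)}_t\bigr)_\#\rho^\lambda
  =\Law\bigl(F(X)\mid L=\lambda,\ T=t\bigr)
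  =\bigl(\varphi^{-1}\circ\tilde\Phi^\lambda_t\bigr)_\#\tilde\rho^\lambda
  =\bigl(\Phi^{u(\lambda)}_t\bigr)_\#\sigma^\lambda .
\]
The integral of a bounded continuous function against either outer measure is
continuous in $t$, by dominated convergence. The outer measures therefore agree on
the whole support $\T_\lambda$. By (B) we have $\sigma^\lambda=\rho^\lambda$,
either directly or on setting $t=t_0$. Now FOA gives $u(\lambda)=\theta(\lambda)$.

\medskip\noindent
\textbf{Theorem~\ref{thm:param}.} Here $\varphi=\id$ and (H) holds with
$u=\tilde\theta$, so $\tilde\theta=\theta$. The bound in (a) is
Assumption~\ref{asm:mra}. In (b), the nearest point of a compact convex set is
unique, and it is no farther from $w(\lambda)$ than $\bW\alpha(\lambda)$ is.

\medskip\noindent
\textbf{Theorem~\ref{thm:comp}.} In case (i), equation \eqref{eq:pf} depends only
on $P$, so $\varphi=\id$ and (H) holds. In case (ii),
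$\varphi_\#\gamma=\Law(\varphi(F(X)))=\Law(\tilde F(X))=\gamma$. In both cases,
$u(\lambda)=\theta(\lambda)$ and $\sigma^\lambda=\rho^\lambda$ are exactly
\eqref{eq:conj}. \hfill$\square$

\subsection{Direct Dependence on the Context}\label{app:context}

If the encoder and field take $c$ as an argument, write $F(X,C)$ and
$\Phi^u_t(z,c)$, both jointly measurable. Let $\rho^\lambda$ be the joint law of
the initial state and the context on leaf $\lambda$. Then
$(\Phi^u_t)_\#\rho^\lambda$ is still the law on $\R^q$ of the state at time $t$,
and dominated convergence applies as before. Appendix~\ref{app:main} holds word
for word whenever $\tilde F(\cdot,c)=\varphi\circ F(\cdot,c)$ for a single
$\varphi$, which acts on the state coordinate only. This is the setting of
\cite[App.~A.6]{cadence}. It includes any two encoders that ignore $c$, and it
includes Theorem~\ref{thm:param}. It also includes Theorem~\ref{thm:comp}(i) when
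the diffusion starts from the law of $X$ given $C=c$, because $P$ determines that
law for almost every $c$.

\subsection{Proof of Corollary~\ref{cor:routing} (Routing Identifiability)}

Regard each context $c$ as a leaf. Give it the parameter $\theta(g(c))$ and
baseline $\rho^{g(c)}$ in the first model, and $\tilde\theta(\tilde g(c))$ and
$\tilde\rho^{\tilde g(c)}$ in the second. The hypotheses supply \eqref{eq:fit},
FOA and the second alternative in (B) for this common partition.
Theorem~\ref{thm:param} gives $\theta\circ g=\tilde\theta\circ\tilde g$ on a set
$\mathcal C_0$ of full probability. If both parameter maps are injective, then
$\pi=\tilde\theta^{-1}\circ\theta$ is a bijection from $g(\mathcal C_0)$ onto
$\tilde g(\mathcal C_0)$, and $\tilde g=\pi\circ g$ on $\mathcal C_0$.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp} (Neither Convention Can Be
Omitted)}

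With one leaf, the assumptions DFA, COA and MRA of~\cite{cadence} hold trivially,
with $K=1$ and $\epsilon=0$. Its parametric restriction asks for a
finite-dimensional family with distinct flows, which for a one-parameter family
follows from FOA. Of the five assumptions, only FOA needs checking. We take
$t_0=0$.

\medskip\noindent
\textbf{(a) An unobserved baseline.} Let $q=1$, $I=[0,2]$ and $F=\id$. Let
$X\sim\mathcal N(0,1)$ be independent of $T$, which is uniform on $[1,2]$. Choose
a smooth $\beta$ supported in $(0,1)$ with integral $1$, and set
$h^u(z,t)=u\beta(t)$ for $u\in[0,1]$. Then $\Phi^u_t(z)=z+u$ for $t\in[1,2]$. For
any fixed Gaussian baseline, the mean at time $1$ determines $u$, so FOA holds.
Yet for every $u$, the model with parameter $u$ and baseline $\mathcal N(-u,1)$
fits the data.

\medskip\noindent
\textbf{(b) Two Gaussian coordinate systems.} Identify $\R^4$ with $\mathbb C^2$,
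and let $T$ be uniform on $I=[0,2\pi]$. For $u\in[-1,1]$ set
\[
  h^u(z_1,z_2)=\bigl(iuz_1,\ i(1+u)z_2\bigr),\qquad
  d\rho=(1+\tanh\operatorname{Re}z_1)\,d\gamma .
\]
The flow rotates each complex coordinate and so preserves $\gamma$. Hence
$(\Phi^u_t)_\#\rho$ has density
\begin{equation}\label{eq:density}
  1+\tanh\operatorname{Re}\bigl(e^{-iut}z_1\bigr)
\end{equation}
with respect to $\gamma$. Under this law the mean of $z_1$ is $me^{iut}$, where
$m=\mathbb E[\xi\tanh\xi]>0$ for $\xi\sim\mathcal N(0,1)$. This curve determines
$u$, so FOA holds.

Generate the data from the model with $F=\id$, baseline $\rho$ and $u=1$. The
densities \eqref{eq:density} at times $t$ and $t+\pi$ average to $1$, so
$X\sim\gamma$. Give the second model the encoder
$\tilde F(z_1,z_2)=(\bar z_1,\bar z_2)$, the same baseline, and $u=-1$. The map
$\varphi=\tilde F$ is a rotation of $\R^4$ that preserves $\gamma$ and $\rho$.
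Thus both encoders are Gaussianizing, and both alternatives in (B) hold. Since
$\operatorname{Re}(e^{-it}\bar z_1)=\operatorname{Re}(e^{it}z_1)$, the map
$\tilde F$ carries the law \eqref{eq:density} with $u=1$ to the law
\eqref{eq:density} with $u=-1$. The second model therefore fits the same data.

Starting from the observation $(x_1,x_2)$ at time $0$, the two models forecast
\[
  (e^{it}x_1,\ e^{2it}x_2)\qquad\text{and}\qquad(e^{it}x_1,\ x_2).
\]
Moreover, the field with $u=1$ vanishes only at the origin, while the field with
$u=-1$ vanishes on the plane $z_1=0$. A conjugating diffeomorphism would map one
zero set onto the other, so none exists. \hfill$\square$

\end{document}
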